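# Global Linear Convergence and Sharp Complexity of Exterior-point Sparse Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonconvex exterior-point optimization solver (NExOS) of Das Gupta, Stellato and Van Parys treats sparsity and rank constraints by applying Douglas–Rachford splitting to a sequence of penalized problems. Its linear convergence theorem is local, and its constants are not explicit. For sparsity constraints, we show that NExOS converges to a local minimum from every starting point and for every decreasing penalty schedule. We also determine its worst-case complexity. If the convex part of the constraint is symmetric, at most $O(kK^2\log(1/\epsilon))$ iterations have a fixed-point gap above $\epsilon$, where $k$ is the sparsity level and $K$ is an explicit restricted condition number. With suitable inner tolerances, the same bound holds for all inner loops together. No restricted isometry condition or margin at the limit is needed. For $k\ge K$ the bound is attained up to an absolute constant. For rank constraints, a $2\times2$ least-squares problem shows that linear convergence fails under the original hypotheses. In that case we prove a global bound for a relative gap, and linear convergence under a sharp spectral condition.

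## 1 Introduction

We consider the problem

$$
\text{minimize}\quad F(x):=f(x)+\tfrac{\beta}{2}\|x\|^2\qquad\text{subject to}\quad x\in\mathcal X:=\mathcal C\cap\mathcal N \tag{$\mathcal P$}
$$

in a Euclidean space $\mathbf E$. Here $f$ is smooth and convex, $\beta\ge0$, the set $\mathcal C$ is closed and convex, and $\mathcal X\neq\emptyset$. The nonconvex set $\mathcal N$ is of one of two kinds.

**Sparsity-constrained optimization.** Here $\mathbf E=\mathbf R^d$, and $\mathcal N$ consists of the vectors with at most $k$ nonzero entries. The main example is sparse regression, in which $f(x)=\|Ax-b\|^2$ and $\mathcal C$ is an $\ell_\infty$-ball. We write $\sigma_i(x)$ for the $i$-th largest absolute entry of $x$.

**Low-rank optimization.** Here $\mathbf E$ is a space of rectangular matrices with the Frobenius norm, and $\mathcal N$ consists of the matrices of rank at most $k$. We write $\sigma_i(x)$ for the $i$-th largest singular value and $\|x\|_2$ for the spectral norm.

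Das Gupta, Stellato and Van Parys [10] introduced NExOS for $(\mathcal P)$. The method penalizes the squared distance to $\mathcal X$ with weight $1/(2\mu)$, runs Douglas–Rachford splitting on the penalized problem, and then replaces $\mu$ by $\rho\mu$. Their main result [10, Theorem 1] states that every inner loop converges linearly to a local minimum of its penalized problem. It assumes that $f$ is strongly convex, that $\beta>0$, and that the method is initialized near a local minimum at which $\mathcal X$ is prox-regular. The step size, the tolerance, the initial penalty and the factor $\rho$ all depend on the unknown neighborhood. For other starting points, [10, Theorem 2] gives subsequential convergence to a stationary point at a sublinear rate.

### 1.1 Related work

**Nonconvex splitting methods.** Li and Pong [15] and Themelis and Patrinos [20] proved sufficient decrease for nonconvex Douglas–Rachford splitting. This gives a fixed-point gap of $\epsilon$ within $O(\epsilon^{-2})$ iterations. Our merit function is the envelope of [17, 20], and our descent inequality is a version of theirs. Linear rates are known locally, under error bounds [2] or for sparse affine feasibility [11].

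**Asymptotic rates for sparse problems.** Viewing the constraint as a finite union of convex sets is a standard device [5, 1]. For projected gradient, Alcantara and Lee [1] improved the sublinear guarantee of [7] to an eventual linear rate, provided that the projection is single-valued at an accumulation point. Landeros et al. [13] proved a similar result for a fixed distance penalty. These results do not bound the length of the initial phase. Lu [16] gives iteration bounds for $\ell_0$-regularized problems, with constants that depend on thresholds and gaps of the instance.

**Global rates for sparse problems.** The explicit global linear rates we know require either a restricted isometry condition [8] or a comparison with a much sparser vector [12, 3]. In sparse recovery, iteration counts independent of the magnitudes of the signal entries were obtained in [21, 9, 19] by treating the entries in order of size. Lemma 1(i) below is an integral form of that idea. We apply it to the algorithm's own limit in place of a planted signal.

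**Geometry of the constraint.** The ordering property of projections onto sparse symmetric sets is due to Beck and Hallak [6]. The curvature inequality for the rank constraint, and its use for local rates, are due to Barber and Ha [4]. Rebjock and Boumal [18] obtain fast local convergence at rank-deficient minimizers with a different method.

### 1.2 Contributions

Our main contribution is a global version of [10, Theorem 1] for sparsity constraints, with an explicit and sharp iteration count.

From any starting point, each inner loop converges linearly to a local minimum. For symmetric $\mathcal C$, at most $O(kK^2\log(1/\epsilon))$ of its iterations have a gap above $\epsilon$, and each of the other iterates is within $8\sqrt k K^2\epsilon$ of a local minimum (Theorem 1). The qualitative statement is close in spirit to [1, 5, 13]. The count is new to our knowledge, even for iterative hard thresholding.

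Theorem 2 extends this to the whole of NExOS, for every initial penalty and every $\rho\in(0,1)$. Both theorems need strong convexity only along sparse directions and allow $\beta=0$, a case left open in [10, §4]. Theorem 4 shows that the count cannot be improved in $k$, $K$ or $\epsilon$.

For rank constraints no such extension exists. Proposition 4 gives an instance that satisfies the hypotheses of [10, Theorem 1] and on which linear convergence fails for every $\mu$. Theorem 3 gives a weaker global bound, and recovers linear convergence under a condition that this example shows to be sharp.

**Organization of the paper.** Section 2 recalls the algorithm and explains the argument. Section 3 states the convergence results, §4 gives the worst-case examples, and §5 concludes. The proofs are in the appendices.

## 2 Our approach

Let $d_{\mathcal X}$ be the distance to $\mathcal X$ and $\Pi_{\mathcal X}$ the set-valued projection. The penalized problem is

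$$
\text{minimize}\quad F_\mu(x):=F(x)+\frac{d_{\mathcal X}^2(x)}{2\mu}. \tag{$\mathcal P_\mu$}
$$

We let $(\mathcal P_0)$ be $(\mathcal P)$, so that $F_0$ equals $F$ on $\mathcal X$ and $+\infty$ elsewhere.

**Algorithm description.** Fix a step size $\gamma>0$. For $\mu\ge0$ put

$$
\tau=\frac{\gamma}{1+\beta\gamma},\qquad \nu=\tau+\mu,\qquad \theta=\frac{\mu}{\nu}.
$$

One inner step of NExOS [10, Algorithm 2] maps $z$ to $z^+$ by

$$
x=\operatorname{prox}_{\gamma f}(z),\quad w=\frac{2x-z}{1+\beta\gamma},\quad p\in\Pi_{\mathcal X}(w),\quad y=\theta w+(1-\theta)p,\quad z^+=z+y-x. \tag{1}
$$

Ties in the projection may be broken arbitrarily. The *fixed-point gap* is $r=\|x-y\|$, and an inner loop stops when $r$ falls below its tolerance. We call $x$ a *fixed point* if $r=0$ for some choice of $p$.

Since $z=x+\gamma\nabla f(x)$, the point $x$ determines $z$ and $w$. With $u=(w-p)/\nu$, we have

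$$
w=x-\tau\nabla F(x),\qquad y=p+\mu u,\qquad \nabla F(x)=\frac{x-y}{\tau}-u. \tag{2}
$$

Quantities computed from $z^n$ carry the index $n$. Each inner loop starts from the last $z$ of the previous one. The whole of NExOS is therefore the recursion (1) with a nonincreasing sequence of parameters $\mu_n$. We analyze infinite runs, so our counts also bound stopping times.

**Merit function.** Define

$$
\Phi_\mu(x)=F(x)-\frac\tau2\|\nabla F(x)\|^2+\frac{d_{\mathcal X}^2(w)}{2\nu},\qquad G(p',u')=F(p'+\mu u')+\frac\mu2\|u'\|^2 .
$$

Then $F_\mu(x')$ is the infimum of $G(p',u')$ over all representations $x'=p'+\mu u'$ with $p'\in\mathcal X$.

**Main idea.** While the support of $p^n$ is constant, the method is solving a convex problem and converges linearly. The difficulty is that there are $\binom dk$ supports.

A change of support moves $p^n$ by at least $\sigma_k(p^n)$, so it forces a corresponding decrease of $\Phi_\mu$. If $\sigma_k(p^n)$ is small, this decrease is small. In that case, however, the remaining gap in $\Phi_\mu$ can come only from the current fixed-point gap and from the small entries of the limit. Summing over all scales, each of the $k$ entries of the limit accounts for $O(K)$ slow changes of support, whatever its size.

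## 3 Convergence analysis

We first state the assumptions. Three propositions then describe a single step, and a counting lemma turns them into iteration bounds.

**Definition 1 (Symmetric set).** In the sparse case, $\mathcal C$ is *symmetric* if it is invariant under permutations of the coordinates, and is either invariant under sign changes of the coordinates or contained in $\mathbf R^d_+$. In the low-rank case, $\mathcal C$ is *symmetric* if it is invariant under left and right multiplication by orthogonal matrices.

Examples are the whole space, $\ell_p$-balls, the nonnegative orthant, the probability simplex, and spectral-norm and Frobenius-norm balls. For a differentiable function $g$, write $D_g(x',x)=g(x')-g(x)-\langle\nabla g(x),x'-x\rangle$.

**Assumption 1 (Smoothness).** The function $f$ is convex with $L$-Lipschitz gradient, and $0<\gamma<1/L$.

**Assumption 2 (Restricted strong convexity).** There is $\alpha>0$ such that $D_F(x+v,x)\ge\frac\alpha2\|v\|^2$ for all $x\in\mathbf E$ and $v\in\mathcal N-\mathcal N$.

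Both assumptions are in force throughout. For sparse regression with $\beta=0$, Assumption 2 asks only that any $2k$ or fewer columns of $A$ be linearly independent. Define

$$
c=\frac{1-\gamma L}{1+\gamma L},\qquad
\frac1\omega=\begin{cases}2/\alpha+\nu&\text{if $F$ is $\alpha$-strongly convex on $\mathbf E$},\\ \bigl(2+5(L+\beta)\nu\bigr)/\alpha&\text{otherwise},\end{cases}
\qquad K=\frac{\gamma}{c\,\omega\tau^2}. \tag{3}
$$

Since $\alpha\le L+\beta$, we have $1\le 1/(\omega\tau)\le K$.

The constant $K$ is a condition number. For $\gamma=1/(2(L+\beta))$, it is $O((L+\beta)/\alpha)$ uniformly over $\mu\le1/\alpha$ in the first case of (3), and over $\mu\le1/(L+\beta)$ in the second. We also write

$$
\delta=\frac{c\,r^2}{2\gamma},\qquad s=\frac{\sigma_k(p)}{\nu},
$$

so that $K\delta=r^2/(2\omega\tau^2)$. Finally, $t_+=\max\{t,0\}$ and $\log_+t=\log\max\{t,1\}$.

**Proposition 1 (Descent).** *Let $x^+=\operatorname{prox}_{\gamma f}(z^+)$. Then the following hold.*

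(i) *$\Phi_\mu(x)\ge G(p,u)+\delta$, with equality if $r=0$.*

(ii) *$\Phi_\mu(x^+)\le\Phi_\mu(x)-\delta$ and $\|x^+-x\|\le r$.*

(iii) *If the next step uses the same $\mu$, then $(1-\theta)\|p^+-p\|\le r+r^+$.*

*Proof.* See Appendix A.1. ∎

The next proposition compares an iterate with an arbitrary point.

**Proposition 2 (Comparison inequality).** *Let $\bar p\in\mathcal X$, $\bar u\in\mathbf E$ and $\bar x=\bar p+\mu\bar u$. For every $x$,*

$$
\Phi_\mu(x)-G(\bar p,\bar u)+\frac\omega2\bigl(\|x-\bar x\|^2+\|p-\bar p\|^2\bigr)\le\frac r\tau\|x-\bar x\|+\langle u,\bar p-p\rangle. \tag{4}
$$

*Proof.* See Appendix A.2. ∎

For convex $\mathcal X$, the last term of (4) would be nonpositive. Here we control it by the function

$$
h_{\bar p}(t)=\sum_{i=1}^k\Bigl(t\,\sigma_i(\bar p)-\frac\omega2\sigma_i(\bar p)^2\Bigr)_+ ,\qquad t\ge0 .
$$

**Proposition 3 (Geometry of symmetric sets).** *Let $\mathcal C$ be symmetric and $\bar p\in\mathcal X$. Then the following hold.*

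(i) *In both the sparse and the low-rank case, $\langle u,\bar p-p\rangle\le\frac\omega2\|p-\bar p\|^2+h_{\bar p}(s)$. Consequently, for every $\bar u$,*

$$
\Phi_\mu(x)-G(\bar p,\bar u)\le K\delta+h_{\bar p}(s). \tag{5}
$$

(ii) *In the low-rank case, $\langle u,\bar p-p\rangle\le0$ if $\operatorname{rank}p<k$. Otherwise, $\langle u,\bar p-p\rangle\le\|u\|_2\|\bar p-p\|^2/(2\sigma_k(p))$.*

*Proof.* See Appendix A.3. ∎

The bounds in the following lemma do not depend on the sizes of the entries of $\bar p$.

**Lemma 1 (Counting lemma).** *Let $h=h_{\bar p}$ and $s_n\ge0$. Let $V_n$ be nonincreasing with finite limit $V_\infty$, and put $\Delta_n=V_n-V_\infty$.*

(i) *For $j\in\{1,2\}$,*

$$
\sum_{n:\ 0<\Delta_n\le2h(s_n)}\frac{\Delta_n-\Delta_{n+j}}{s_n^2}\le\frac{4jk}{\omega}.
$$

(ii) *Suppose that there are labels $S_n$, real numbers $G_S$ indexed by the labels, numbers $\delta_n\ge0$, and $\Lambda\ge1$ such that, for all $n$,*

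- (a) $V_{n+1}\le V_n-\delta_n$;
- (b) $\delta_n/2\le V_n-G_{S_n}\le\Lambda\delta_n$;
- (c) $\Delta_n\le\Lambda\delta_n+h(s_n)$;
- (d) $s_n^2\le4\omega\Lambda(\delta_n+\delta_{n+1})$ *whenever* $S_{n+1}\ne S_n$.

*Then, for every $\eta>0$, at most $36k\Lambda^2\bigl(1+\log_+(2\Delta_0/\eta)\bigr)$ indices satisfy $\delta_n>\eta$.*

*Proof.* See Appendix A.4. ∎

We can now state the main results. For fixed $\mu$, let $\Delta=\Phi_\mu(x^0)-\min F_\mu$ denote the initial gap.

**Theorem 1 (Global convergence of the inner algorithm).** *Consider the sparse case. Fix any $\mu\ge0$ and run (1) from any $z^0$.*

(i) *The iterates $x^n$ and $y^n$ converge to a fixed point $x_\mu$ that is a strict local minimum of $(\mathcal P_\mu)$, and $z^n\to x_\mu+\gamma\nabla f(x_\mu)$. The errors are $O((1-1/K)^{n/2})$.*

(ii) *If $\mathcal C$ is symmetric, then for every $\epsilon>0$,*

$$
\#\{n\ge0:\ r_n>\epsilon\}\ \le\ 36\,kK^2\Bigl(1+\log_+\frac{4\gamma\Delta}{c\,\epsilon^2}\Bigr). \tag{6}
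$$

(iii) *If $\mathcal C$ is symmetric, every point $x$ with gap $r$ is within $8\sqrt k\,K^2r$ of a local minimum of $(\mathcal P_\mu)$.*

*Proof.* See Appendix A.5. ∎

In particular, (6) gives a linear rate that is valid from the first iteration:

$$
\min_{0\le n\le N}r_n\le\sqrt{4\gamma\Delta/c}\ \exp\Bigl(\frac12-\frac{N}{72kK^2}\Bigr).
$$

Applying (6) to each inner loop separately would cost a second logarithmic factor. The next theorem avoids it. Its hypothesis $F\ge0$ is a normalization whenever $F$ is bounded below.

**Theorem 2 (Global convergence of NExOS).** *Consider the sparse case with $F\ge0$, and let $K$ be given by (3) with $\mu=0$. Run (1) from any $z^0$ with any nonincreasing parameters $\mu_n\to0$.*

(i) *The iterates $x^n,y^n,p^n$ converge to a strict local minimum $\bar x$ of $(\mathcal P)$, and $\|x^n-\bar x\|=O(r_n+\mu_n)$.*

(ii) *Let $\mathcal C$ be symmetric. Fix any $\rho\in(0,1)$ and any $B>0$ with $B\ge(1+\mu_0/\tau)\Phi_{\mu_0}(x^0)$. Suppose that*

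$$
r_n\le\sqrt{B\mu_n}\quad\Longrightarrow\quad\mu_{n+1}\le\rho\mu_n. \tag{7}
$$

*Then, for every $\epsilon>0$,*

$$
\#\{n:\ \|x^n-p^n\|>\epsilon\}\le36k\Bigl(7K+\frac1{1-\rho}\Bigr)^2\Bigl(1+\log_+\Bigl[\frac{16B}{\epsilon^2}\Bigl(\frac\gamma c+\frac{\mu_0}{1-\rho}\Bigr)\Bigr]\Bigr).
$$

*Every other iterate $x^n$ is within $8\sqrt k\,K^2\epsilon$ of a local minimum of $(\mathcal P)$.*

*Proof.* See Appendix A.6. ∎

Rule (7) describes NExOS with the computable inner tolerance $\sqrt{B\mu}$. It also permits leaving an inner loop early, so it covers a cap on the number of inner iterations, including a cap of one.

**Remark 1 (Iterative hard thresholding).** The proof of Theorem 1 uses the update rule only through Proposition 1(ii)–(iii). For $\mu=\beta=0$, these also hold for the update $x^+=p$. Indeed, $\Phi_0(p)\le F(p)\le\Phi_0(x)-\delta$ and $\|p^+-p\|=r^+$. Hence (6) holds for iterative hard thresholding as well.

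For rank constraints there are no supports to count, but Lemma 1(i) still applies.

**Theorem 3 (Rank constraints).** *Consider the low-rank case with symmetric $\mathcal C$, and fix $\mu\ge0$.*

(i) *For every $z^0$ and all $\epsilon,\eta>0$,*

$$
\#\bigl\{n:\ r_n>\max\{\epsilon,\ \eta\,\sigma_k(p^n)\}\bigr\}\le1+2K\log_+\frac{2\gamma\Delta}{c\,\epsilon^2}+\frac{8kK}{\eta^2}.
$$

(ii) *Let $F$ be $\alpha$-strongly convex, and let $\bar x$ be a fixed point with associated projection $\bar p$. Suppose that $\operatorname{rank}\bar p<k$, or that*

$$
(\mu+1/\alpha)\,\|\nabla F(\bar x)\|_2<\sigma_k(\bar p). \tag{8}
$$

*Then $\bar x$ is a global minimum of $(\mathcal P_\mu)$. Every run that comes sufficiently close to $\bar x$ converges to it linearly.*

*Proof.* See Appendix A.7. ∎

## 4 Worst-case examples

### 4.1 Sparsity constraints

**Theorem 4 (Matching lower bound).** *Let $\gamma=10^{-4}$. Let $m\ge4$ and $k\ge2m+1$ be integers, and let $0<\epsilon\le(\gamma^2/(6m))^2$. There are a sparse instance with $\mathcal C=\mathbf R^d$, $L=1/(2\gamma)$ and $\alpha=\beta=\gamma/m$, and a starting point, with the following property. For all sufficiently small $\mu\ge0$, we have $6m/\gamma^2\le K\le7m/\gamma^2$, $\gamma\Delta\le km^2$, and*

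$$
r_n>\epsilon\qquad\text{for all }n<\frac{km^2}{32\gamma^2}\log\frac1\epsilon .
$$

*Proof.* See Appendix B.1. ∎

On these instances the inner loop needs $\Omega(kK^2\log(1/\epsilon))$ steps to stop, and the restriction on $k$ holds whenever $k\ge K$. So (6) is sharp up to an absolute constant as $\epsilon\to0$. In the construction, the support is a window that advances $\Theta(kK)$ times and waits $\Omega(K\log(1/\epsilon))$ steps between moves.

The example also explains the form of (6). Letting $\epsilon\to0$ shows that the time of the last support change cannot be bounded in terms of $k$, $K$ and $\Delta$.

### 4.2 Rank constraints

Let $\mathcal X=\{x\in\mathbf R^{2\times2}:\operatorname{rank}x\le1,\ \|x\|_2\le2\}$. For $a>0$ and $\beta\in[0,1)$, let

$$
F(x)=\tfrac12\|x-I\|^2+\tfrac a2(x_{11}-1)^2,\qquad f=F-\tfrac\beta2\|\cdot\|^2 .
$$

Here $\alpha=1$ and $L=1+a-\beta$.

**Proposition 4 (Failure of linear convergence).** *Let $\mu\ge0$ and $0<\gamma<1/L$. The unique global minimum of $(\mathcal P_\mu)$ is the fixed point $x_\mu=\operatorname{diag}(1,\mu/(1+\mu))$, at which the two sides of (8) are equal. Let $z^0$ be any symmetric matrix with $z^0_{12}\ne0$, and break ties in the projection in favor of symmetric matrices. Then $x^n$ does not converge linearly to $x_\mu$.*

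*Proof.* See Appendix B.2. ∎

For $\beta>0$, this instance satisfies the hypotheses of [10, Theorem 1]: $f$ is smooth and strongly convex, the unconstrained minimizer $I$ is infeasible, and $\mathcal X$ is a smooth manifold near $\operatorname{diag}(1,0)$. For any positive tolerance, the initializations allowed there include symmetric matrices with $z_{12}\neq0$. That theorem therefore needs a further hypothesis, such as (8). The step that fails is the local strong convexity asserted in [10, Proposition 1], because $F_\mu$ grows only quartically along a curve through $x_\mu$.

## 5 Conclusion

Under sparsity constraints, NExOS needs neither a good starting point nor a slow penalty schedule. For symmetric $\mathcal C$ it reaches accuracy $\epsilon$ in $O(kK^2\log(1/\epsilon))$ steps, and this is its exact worst-case order when $k\ge K$. Under rank constraints, linear convergence requires an additional condition. We have not determined the exact order for $k\ll K$, and for nonsymmetric $\mathcal C$ our rates are only asymptotic.

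## References

1. J. H. Alcantara and C.-p. Lee. Accelerated projected gradient algorithms for sparsity constrained optimization problems. *NeurIPS*, 2022.
2. F. Atenas. Understanding the Douglas–Rachford splitting method through the lenses of Moreau-type envelopes. arXiv:2303.16394.
3. K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime. arXiv:2204.08274.
4. R. F. Barber and W. Ha. Gradient descent with nonconvex constraints: local concavity determines convergence. *Inf. Inference* 7, 2018.
5. H. H. Bauschke and D. Noll. On the local convergence of the Douglas–Rachford algorithm. *Arch. Math.* 102, 2014.
6. A. Beck and N. Hallak. On the minimization over sparse symmetric sets: projections, optimality conditions, and algorithms. *Math. Oper. Res.* 41, 2016.
7. D. Bertsimas, A. King and R. Mazumder. Best subset selection via a modern optimization lens. *Ann. Statist.* 44, 2016.
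8. T. Blumensath and M. E. Davies. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.* 27, 2009.
9. J.-L. Bouchot, S. Foucart and P. Hitczenko. Hard thresholding pursuit algorithms: number of iterations. *Appl. Comput. Harmon. Anal.* 41, 2016.
10. S. Das Gupta, B. Stellato and B. P. G. Van Parys. Exterior-point optimization for sparse and low-rank optimization. arXiv:2011.04552.
11. R. Hesse, D. R. Luke and P. Neumann. Alternating projections and Douglas–Rachford for sparse affine feasibility. *IEEE Trans. Signal Process.* 62, 2014.
12. P. Jain, A. Tewari and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.
13. A. Landeros, O. H. Madrid Padilla, H. Zhou and K. Lange. Extensions to the proximal distance method of constrained optimization. arXiv:2009.00801.
14. A. S. Lewis. The convex analysis of unitarily invariant matrix functions. *J. Convex Anal.* 2, 1995.
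15. G. Li and T. K. Pong. Douglas–Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems. *Math. Program.* 159, 2016.
16. Z. Lu. Iterative hard thresholding methods for $l_0$ regularized convex cone programming. *Math. Program.* 147, 2014.
17. P. Patrinos, L. Stella and A. Bemporad. Douglas–Rachford splitting: complexity estimates and accelerated variants. *IEEE CDC*, 2014.
18. Q. Rebjock and N. Boumal. Optimization over bounded-rank matrices through a desingularization enables joint global and local guarantees. arXiv:2406.14211.
19. J. Shen and P. Li. Partial hard thresholding: towards a principled analysis of support recovery. *NeurIPS*, 2017.
20. A. Themelis and P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optim.* 30, 2020.
21. T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inform. Theory* 57, 2011.

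## A Proofs of the results in §3

### A.1 Proof of Proposition 1

Let $\varphi=\|\cdot\|^2/(2\gamma)-f=\|\cdot\|^2/(2\tau)-F$. This function is $(1/\gamma-L)$-strongly convex, and its gradient is $(1/\gamma)$-Lipschitz. For $p'\in\mathcal X$ and $y'=p'+\mu u'$, completing the square gives

$$
G(p',u')+D_\varphi(y',x)=F(x)-\frac\tau2\|\nabla F(x)\|^2+\frac{\|y'-w\|^2}{2\tau}+\frac\mu2\|u'\|^2 .
$$

The minimum of the last two terms over $u'$ is $\|w-p'\|^2/(2\nu)$, attained at $u'=(w-p')/\nu$. Hence

$$
\Phi_\mu(x)=\min_{p'\in\mathcal X,\,u'}\bigl\{G(p',u')+D_\varphi(p'+\mu u',x)\bigr\}=G(p,u)+D_\varphi(y,x). \tag{9}
$$

This proves (i), because $1-\gamma L\ge c$.

Put $a=x^+-x$ and $b=\gamma(\nabla f(x^+)-\nabla f(x))$. The update of $z$ gives $a+b=y-x$, so $y-x^+=b$. Since $\langle a,b\rangle\ge0$, both $\|a\|$ and $\|b\|$ are at most $r$. We now use (9), the three-point identity, and the bound $D_\varphi(x^+,x)\ge\frac\gamma2\|\nabla\varphi(x^+)-\nabla\varphi(x)\|^2$:

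$$
\begin{aligned}
\Phi_\mu(x)-\Phi_\mu(x^+)&\ge D_\varphi(y,x)-D_\varphi(y,x^+)=D_\varphi(x^+,x)+\frac{\langle a-b,b\rangle}{\gamma}\\
&\ge\frac{\|a-b\|^2+2\langle a-b,b\rangle}{2\gamma}=\frac{\|a\|^2-\|b\|^2}{2\gamma}.
\end{aligned}
$$

As $\|b\|\le\gamma L\|a\|$, we have $\|a\|^2-\|b\|^2\ge c(\|a\|+\|b\|)^2\ge cr^2$. This proves (ii).

Finally, $w^+-w=(a-b)/(1+\beta\gamma)$. With $\theta'=\theta/(1+\beta\gamma)\in[0,1]$,

$$
(1-\theta)(p^+-p)=y^+-y-\theta(w^+-w)=(y^+-x^+)-\theta'a-(1-\theta')b .
$$

This proves (iii). ∎

### A.2 Proof of Proposition 2

By (9), $\Phi_\mu(x)=F(x)+\langle\nabla F(x),y-x\rangle+r^2/(2\tau)+\frac\mu2\|u\|^2$. Therefore

$$
\Phi_\mu(x)-G(\bar p,\bar u)=\langle\nabla F(x),y-\bar x\rangle+\frac{r^2}{2\tau}-D_F(\bar x,x)+\frac\mu2\bigl(\|u\|^2-\|\bar u\|^2\bigr).
$$

Substituting (2) yields the identity

$$
\Phi_\mu(x)-G(\bar p,\bar u)+Q=\frac{\langle x-y,x-\bar x\rangle}{\tau}+\langle u,\bar p-p\rangle, \tag{10}
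$$

where $Q=D_F(\bar x,x)+r^2/(2\tau)+\frac\mu2\|u-\bar u\|^2$.

Put $v=p-\bar p$ and $e=(x-y)+\mu(u-\bar u)$, so that $x-\bar x=v+e$. By Cauchy–Schwarz, $2Q\ge2D_F(\bar x,x)+\|e\|^2/\nu$. It remains to show that $\|v+e\|^2+\|v\|^2\le2Q/\omega$.

If $F$ is $\alpha$-strongly convex, then $\|v+e\|^2\le2Q/\alpha$ and $\|v\|^2\le(1/\alpha+\nu)\,2Q$. Adding these gives the claim.

In the general case, there is a self-adjoint operator $H$ such that

$$
0\preceq H\preceq(L+\beta)I,\qquad \|v\|_H^2\ge\alpha\|v\|^2,\qquad 2D_F(\bar x,x)=\|v+e\|_H^2,
$$

where $\|v\|_H^2=\langle Hv,v\rangle$. If $F$ is $C^2$, take the averaged Hessian in Taylor's formula; the middle inequality holds because $v$ lies in the cone $\mathcal N-\mathcal N$. Otherwise, mollify $F$, which preserves convexity, smoothness and Assumption 2, and take a convergent subsequence of the resulting operators.

The triangle inequality now gives

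$$
\sqrt\alpha\,\|v\|\le\|v+e\|_H+\sqrt{L+\beta}\,\|e\|,\qquad
\sqrt\alpha\,\|v+e\|\le\|v+e\|_H+2\sqrt{L+\beta}\,\|e\|.
$$

By Cauchy–Schwarz, the squares of the right-hand sides are at most $(1+(L+\beta)\nu)\,2Q$ and $(1+4(L+\beta)\nu)\,2Q$. Adding these proves the claim. ∎

For later use, fix $x$ in (4). It then shows that $(\bar x,\bar p)$ is bounded on every sublevel set of $G$ in $\mathcal X\times\mathbf E$. In particular, $G$ attains its minimum when $\bar p$ ranges over any nonempty closed subset of $\mathcal X$.

### A.3 Proof of Proposition 3

**Sparse case.** If $\mathcal C$ is sign-invariant, optimality of $p$ gives $p_iw_i\ge0$ for all $i$. After changing signs we may then assume $p,w\ge0$. If $\mathcal C\subseteq\mathbf R^d_+$, then $p\ge0$ already.

If $p_i>p_j$, then $w_i\ge w_j$, since otherwise exchanging the two entries of $p$ would give a point of $\mathcal X$ closer to $w$. We may therefore order the coordinates so that both $p$ and $w$ are nonincreasing.

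The vector $v=w-p$ is normal at $p$ to the convex set $\mathcal Y$ of points of $\mathcal C$ supported on $\{1,\dots,k\}$. We claim that $v_i\ge v_j$ for $i<j\le k$. If $p_i=p_j$, this follows from $w_i\ge w_j$. If $p_i>p_j$, test normality against $p$ with these two entries exchanged. In the sign-invariant case we also have $v\ge0$: test against a sign change when $p_i>0$, and use $v_i=w_i$ when $p_i=0$.

Define $b_j=0$ for $j\le k$ and $b_j=(v_j-v_k)_+$ for $j>k$. For $j>k$ we have $v_j=w_j\le w_k=v_k+p_k$. Thus $0\le b_j\le\sigma_k(p)$.

The vector $v-b$ is nonincreasing, and it is nonnegative in the sign-invariant case. Let $\hat p\in\mathcal Y$ be the nonincreasing rearrangement of $|\bar p|$. The rearrangement inequality and normality give

$$
\langle v-b,\bar p\rangle\le\langle v-b,\hat p\rangle=\langle v,\hat p\rangle\le\langle v,p\rangle .
$$

That is,

$$
\nu\langle u,\bar p-p\rangle\le\langle b,\bar p\rangle. \tag{11}
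$$

Hence $\langle u,\bar p-p\rangle\le s\sum_{j>k}|\bar p_j|$. Since $\|p-\bar p\|^2\ge\sum_{j>k}\bar p_j^2$, the first inequality of (i) follows.

**Low-rank case.** Von Neumann's inequality states that $\langle X,Y\rangle\le\sum_i\sigma_i(X)\sigma_i(Y)$, with equality exactly when $X$ and $Y$ have a common ordered singular value decomposition [14]. Since $\mathcal X$ is orthogonally invariant, equality holds for $p$ and $w$. So we may take both to be diagonal, nonnegative and ordered.

The diagonal matrices in $\mathcal C$ form a convex set that is invariant under permutations and sign changes. The preceding argument therefore applies to the diagonals, with von Neumann's inequality in place of rearrangement. It gives (11) for a diagonal matrix $b$ whose first $k$ rows and columns vanish, and

$$
\|b\|_2\le\min\{\sigma_k(p),\ \nu\|u\|_2\}.
$$

Write $\bar p=\sum_{i\le k}\sigma_i(\bar p)\xi_i\zeta_i^\top$ in singular value form. Let $P$ and $P'$ project onto the coordinates beyond $k$ on the left and on the right. Put $t_i=(\|P\xi_i\|^2+\|P'\zeta_i\|^2)/2\in[0,1]$. Then

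$$
\langle b,\bar p\rangle\le\sigma_k(p)\sum_it_i\sigma_i(\bar p),\qquad
\|p-\bar p\|^2\ge\frac{\|P\bar p\|^2+\|\bar pP'\|^2}{2}=\sum_it_i\sigma_i(\bar p)^2 .
$$

Together with (11), these give the first inequality of (i).

In both cases, (5) follows by inserting this inequality in (4) and using $rt/\tau-\omega t^2/2\le K\delta$ with $t=\|x-\bar x\|$.

For (ii), there is nothing to prove if $b=0$, which is the case when $\operatorname{rank}p<k$. Otherwise $p$ is a best rank-$k$ approximation of $p+\sigma_k(p)b/\|b\|_2$. Comparing it with $\bar p$ gives

$$
\langle b,\bar p\rangle=\langle b,\bar p-p\rangle\le\frac{\|b\|_2}{2\sigma_k(p)}\|\bar p-p\|^2 .
$$

Now apply (11). ∎

### A.4 Proof of Lemma 1

(i) If $\bar p=0$, the sum is empty. Otherwise, for $D>0$ let $\psi(D)$ be the unique $t>0$ with $2h(t)=D$. The function $\psi$ is increasing. With $a_i=\sigma_i(\bar p)$,

$$
\int_0^\infty\frac{dD}{\psi(D)^2}=\int_0^\infty\frac{2h'(t)}{t^2}\,dt=2\sum_{a_i>0}a_i\int_{\omega a_i/2}^\infty\frac{dt}{t^2}\le\frac{4k}{\omega}.
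$$

For each index in the sum, $s_n\ge\psi(\Delta_n)$. Its term is therefore at most $\int_{\Delta_{n+j}}^{\Delta_n}\psi(D)^{-2}\,dD$. The intervals $(\Delta_{n+j},\Delta_n]$ cover each point at most $j$ times, which proves (i).

(ii) Put $\ell=1+\log_+(2\Delta_0/\eta)$. We use the following observation twice. Suppose that, on an interval of indices, $U_n\le\Delta_0$ and $U_{n+1}\le U_n-\delta_n$. Let $\mathcal I$ be a subset of this interval on which $\delta_n/2\le U_n\le M\delta_n$, where $M\ge1$. At the $(i+1)$-th element of $\mathcal I$ we have $\delta_n/2\le e^{-i/M}\Delta_0$. So at most $M\ell$ elements of $\mathcal I$ satisfy $\delta_n>\eta$.

Divide the indices into *blocks*, the maximal intervals on which $S_n$ is constant. Call a block *slow* if it is finite and its last index $n$ satisfies $\Delta_n>2\Lambda\delta_n$.

*Slow blocks.* At the last index $n$ of a slow block, (c) gives $0<\Delta_n\le2h(s_n)$. Conditions (a) and (d) give

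$$
\frac{\Delta_n-\Delta_{n+2}}{s_n^2}\ge\frac1{4\omega\Lambda}.
$$

By (i), there are at most $32k\Lambda$ slow blocks.

Let $S$ be the label of such a block. Since $V_n-G_S\le\Lambda\delta_n\le\Delta_n$, we have $G_S\ge V_\infty$. The observation therefore applies on the block with $U_j=V_j-G_S$ and $M=\Lambda$. Slow blocks contribute at most $32k\Lambda^2\ell$ indices in total.

*Other blocks.* Consider a finite block that is not slow, with label $S$ and last index $n$. Put $U_j=V_j-G_S$. By (b), $\Delta_n\le2\Lambda\delta_n\le4\Lambda U_n$. For every $j$ in the block,

$$
\Delta_j=U_j-U_n+\Delta_n\le4\Lambda U_j\le4\Lambda^2\delta_j .
$$

In an infinite block, (b) and $\delta_j\to0$ give $G_S=V_\infty$, so $\Delta_j\le\Lambda\delta_j$.

Apply the observation to all these indices together, with $U_j=\Delta_j$ and $M=4\Lambda^2$. They contribute at most $4\Lambda^2\ell$ indices. The total is at most $(32k+4)\Lambda^2\ell\le36k\Lambda^2\ell$. ∎

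### A.5 Proof of Theorem 1

For an index set $S$ of size $k$, let $\mathcal X_S$ be the convex set of points of $\mathcal C$ supported on $S$. When it is nonempty, let $G_S$ be the minimum of $G$ over $\mathcal X_S\times\mathbf E$. Fix a minimizer $(p_S,u_S)$ and put $x_S=p_S+\mu u_S$.

If $p\in\mathcal X_S$, then $p$ is the projection of $w$ onto $\mathcal X_S$, so $\langle u,p_S-p\rangle\le0$. Propositions 1(i) and 2 then give

$$
\delta\le\Phi_\mu(x)-G_S\le K\delta,\qquad\|x-x_S\|\le\frac{2r}{\omega\tau}\le2Kr. \tag{12}
$$

Since $p\in\Pi_{\mathcal X}(w)$, we also have $2\langle y-p,p'-p\rangle\le\theta\|p'-p\|^2$ for all $p'\in\mathcal X$. Hence, for every $x'\in\mathbf E$,

$$
\|x'-p'\|^2-\|x'-p\|^2\ge\|p'-p\|\bigl((1-\theta)\|p'-p\|-2\|x'-y\|\bigr). \tag{13}
$$

Below, $S_n$ is any index set of size $k$ with $p^n\in\mathcal X_{S_n}$.

**Lemma 2 (Limits are local minima).** *Fix $\mu\ge0$. Let $x^n$ be any sequence with $\|x^{n+1}-x^n\|\to0$ whose gaps $r_n$, computed with this $\mu$, tend to zero. Then $(x^n,p^n,u^n)$ converges to some $(\bar x,\bar p,\bar u)$. The point $\bar x$ is a fixed point and a strict local minimum of $(\mathcal P_\mu)$, and $\|x^n-\bar x\|\le2Kr_n$ for large $n$.*

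*Proof.* By (12), $\|x^n-x_{S_n}\|\to0$. There are finitely many points $x_S$, and the steps tend to zero. So $x_{S_n}$ eventually equals a single point $\bar x$, which gives convergence and the stated bound.

The sequences $w^n$ and $y^n$ converge, and so does $p^n=(y^n-\theta w^n)/(1-\theta)$. The graph of $\Pi_{\mathcal X}$ is closed. Hence $\bar x$ is a fixed point with associated $\bar p$ and $\bar u$, and $\Phi_\mu(\bar x)=G(\bar p,\bar u)\ge F_\mu(\bar x)$.

Let $x'$ be near $\bar x$, with $x'\in\mathcal X$ if $\mu=0$, and let $p'\in\Pi_{\mathcal X}(x')$. By (13) at $\bar x$, we have $\|p'-\bar p\|\le2\|x'-\bar x\|/(1-\theta)$. The sets $\mathcal X_S$ are closed and finite in number, so $p'$ lies in one that also contains $\bar p$. Thus $\langle\bar u,p'-\bar p\rangle\le0$. Applying (4) at $\bar x$, with $x'$ as the comparison point, gives

$$
F_\mu(x')\ge F_\mu(\bar x)+\tfrac\omega2\|x'-\bar x\|^2 .\qquad∎
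$$

**Proof of (i).** By Proposition 1, $V_n=\Phi_\mu(x^n)$ is bounded below and decreases by at least $\delta_n$ at each step. So $r_n\to0$, and Lemma 2 applies.

By (12), every label $S$ that occurs infinitely often has $G_S=V_\infty$. For large $n$ we thus have $\Delta_n\le K\delta_n$, and hence $\Delta_{n+1}\le(1-1/K)\Delta_n$. The rates follow from $\delta_n\le\Delta_n$, the bound $\|x^n-\bar x\|\le2Kr_n$, and $z^n=x^n+\gamma\nabla f(x^n)$.

**Proof of (ii).** We apply Lemma 1(ii) with $\Lambda=K$ and $\bar p=\lim p^n$. Conditions (a) and (b) are Proposition 1(ii) and (12). Condition (c) is (5), because $V_\infty=G(\bar p,\bar u)$.

If $S_{n+1}\ne S_n$, a coordinate in $S_n\setminus S_{n+1}$ shows that $\|p^{n+1}-p^n\|\ge\sigma_k(p^n)$. Proposition 1(iii) then gives

$$
\tau s_n=(1-\theta)\sigma_k(p^n)\le r_n+r_{n+1}.
$$

Therefore $s_n^2\le2(r_n^2+r_{n+1}^2)/\tau^2=4\omega K(\delta_n+\delta_{n+1})$, which is (d). Taking $\eta=c\epsilon^2/(2\gamma)$ and using $\Delta_0\le\Delta$ proves (6).

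**Proof of (iii).** Let $p\in\mathcal X_S$ and $R=r/(\omega\tau)\ge r$. By (12), $\|x-x_S\|\le2R$, so $\|y-x_S\|\le3R$.

Suppose first that $\tau s>6R$. Every $p'\in\mathcal X_{S'}$ with $S'\ne S$ satisfies $(1-\theta)\|p'-p\|\ge\tau s>6R$. By (13), $x_S$ is strictly closer to $\mathcal X_S$ than to any other $\mathcal X_{S'}$. So $d_{\mathcal X}=d_{\mathcal X_S}$ near $x_S$, and $x_S$ is a local minimum of $(\mathcal P_\mu)$ within $2R$ of $x$.

Suppose next that $\tau s\le6R$. Let $(\bar p,\bar u)$ minimize $G$ over $\mathcal X\times\mathbf E$, so that $\bar x=\bar p+\mu\bar u$ is a global minimum. Put $t=\|x-\bar x\|$. Since $h_{\bar p}(s)\le ks^2/(2\omega)$, Propositions 2 and 3(i) give $t^2\le2Rt+ks^2/\omega^2$. Hence

$$
t\le2R+\frac{\sqrt k\,s}{\omega}\le\frac{8\sqrt k\,r}{(\omega\tau)^2}\le8\sqrt k\,K^2r .\qquad∎
$$

### A.6 Proof of Theorem 2

In this proof $\omega$, $K$, $G_S$, $h$ and $s_n$ refer to $\mu=0$, while $y^n$ and $r_n$ are those of the actual run. The gap of $x^n$ for $\mu=0$ is $e_n=\|x^n-p^n\|$.

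(i) Put $A(x)=F(x)-\frac\tau2\|\nabla F(x)\|^2$. Since $\tau(L+\beta)<1$, we have $A(x)\ge F(x-\tau\nabla F(x))\ge0$. Define

$$
\Psi_n=\Bigl(1+\frac{\mu_n}\tau\Bigr)\Phi_{\mu_n}(x^n)=\Phi_0(x^n)+\frac{\mu_n}{\tau}A(x^n)\ge0 .
$$

Lowering $\mu$ does not increase the right-hand side. So Proposition 1(ii) gives

$$
\Psi_{n+1}\le\Psi_n-\frac{c\,r_n^2}{2\gamma}. \tag{14}
$$

Thus $r_n\to0$, $A(x^n)\le\Psi_0$, and $\|w^n-p^n\|^2\le2\tau\Psi_0$. It follows that

$$
\|y^n-p^n\|\le\frac{\mu_n}{\tau+\mu_n}\sqrt{2\tau\Psi_0}\le\sqrt{\mu_n\Psi_0/2}. \tag{15}
$$

The first inequality gives $e_n=O(r_n+\mu_n)$. Lemma 2 with $\mu=0$ now proves (i).

(ii) Define

$$
\varrho_n=\max\{r_n,\sqrt{B\mu_n}\},\qquad \tilde\delta_n=\frac{c\,\varrho_n^2}{2\gamma},\qquad V_n=\Psi_n+\frac{cB\mu_n}{2\gamma(1-\rho)} .
$$

Then $V_\infty=F(\bar x)$. By (15), $e_n\le2\varrho_n$ and $\varrho_n^2\le2e_n^2+B\mu_n$. We verify the conditions of Lemma 1(ii) for $\tilde\delta_n$, with $\bar p=\bar x$ and $\Lambda=7K+1/(1-\rho)$.

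Condition (a) follows from (14) if $\varrho_n=r_n$, and from (7) and (14) otherwise.

By (12), $V_n-G_{S_n}\ge\frac c{2\gamma}(e_n^2+B\mu_n)\ge\tilde\delta_n/2$. This is the lower bound in (b). Next,

$$
V_n-\Phi_0(x^n)\le\frac{B\mu_n}{\tau}+\frac{\tilde\delta_n}{1-\rho}\le\Bigl(2K+\frac1{1-\rho}\Bigr)\tilde\delta_n,
\qquad K\frac{c\,e_n^2}{2\gamma}\le4K\tilde\delta_n .
$$

Combining these with (12) gives the upper bound in (b). Combining them with (5) gives (c).

If $S_{n+1}\ne S_n$, then

$$
\tau s_n\le\|p^{n+1}-p^n\|\le e_n+r_n+e_{n+1}\le3\varrho_n+2\varrho_{n+1}.
$$

So $s_n^2\le26\,\omega K(\tilde\delta_n+\tilde\delta_{n+1})$, which gives (d).

Finally, $e_n>\epsilon$ implies $\tilde\delta_n>c\epsilon^2/(8\gamma)$, and $\Delta_0\le B+cB\mu_0/(2\gamma(1-\rho))$. Lemma 1(ii) gives the count. The last assertion is Theorem 1(iii) with $\mu=0$. ∎

### A.7 Proof of Theorem 3

(i) Put $V_n=\Phi_\mu(x^n)$. By Proposition 1 and the remark at the end of Appendix A.2, the iterates are bounded and $r_n\to0$. Any cluster point $(\bar x,\bar p,\bar u)$ is a fixed point with $G(\bar p,\bar u)=V_\infty$. So (5) gives $\Delta_n\le K\delta_n+h_{\bar p}(s_n)$.

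Consider the indices to be counted. At those with $\Delta_n\le2K\delta_n$, we have $\Delta_n\ge\delta_n>c\epsilon^2/(2\gamma)$ and $\Delta_{n+1}\le(1-1/(2K))\Delta_n$. There are at most $1+2K\log_+(2\gamma\Delta/(c\epsilon^2))$ of these.

The others satisfy $0<\Delta_n\le2h_{\bar p}(s_n)$ and $r_n>\eta\sigma_k(p^n)\ge\eta\tau s_n$. Hence $\delta_n/s_n^2>\eta^2/(2\omega K)$. By Lemma 1(i) with $j=1$, there are at most $8kK/\eta^2$ of them.

(ii) By (2), $\bar u=-\nabla F(\bar x)$. Choose $\lambda>\mu+1/\alpha$, and if $\operatorname{rank}\bar p=k$, choose it so that $\lambda\|\bar u\|_2<\sigma_k(\bar p)$. Proposition 3(ii) at $\bar x$ gives

$$
\langle\bar u,p'-\bar p\rangle\le\frac{\|p'-\bar p\|^2}{2\lambda}\qquad\text{for all }p'\in\mathcal X. \tag{16}
$$

Apply (10) at $\bar x$ with a comparison pair $(p',u')$. There $r=0$ and $2Q\ge\|p'-\bar p\|^2/(\mu+1/\alpha)$. So (16) gives $G(p',u')\ge\Phi_\mu(\bar x)$. Thus $\bar x$ is a global minimum of both $F_\mu$ and $\Phi_\mu$.

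Since $\tau<1/\alpha$, we have $\lambda>\nu$. So (16) also shows that $\bar p$ is the only projection of $\bar w=\bar p+\nu\bar u$. Hence $(p,u)\to(\bar p,\bar u)$ as $x\to\bar x$.

We claim that, for some $M$ and all $x$ in a neighborhood $\mathcal U$ of $\bar x$,

$$
\Phi_\mu(x)-\Phi_\mu(\bar x)+\|x-\bar x\|^2\le Mr^2. \tag{17}
$$

If $\operatorname{rank}\bar p<k$, then $s\to0$ as $x\to\bar x$, and $h_{\bar p}$ vanishes near zero. Propositions 2 and 3(i) then give (17).

If $\operatorname{rank}\bar p=k$, Proposition 3(ii) gives $\langle u,\bar p-p\rangle\le\|p-\bar p\|^2/(2\lambda)$ near $\bar x$. Write $\lambda=\mu+1/\alpha'+\lambda'$ with $0<\alpha'<\alpha$ and $\lambda'>0$. By Cauchy–Schwarz,

$$
\|p-\bar p\|^2/\lambda\le\alpha'\|x-\bar x\|^2+\mu\|u-\bar u\|^2+r^2/\lambda' .
$$

Then (10) yields

$$
\Phi_\mu(x)-\Phi_\mu(\bar x)+\frac{\alpha-\alpha'}2\|x-\bar x\|^2\le\frac r\tau\|x-\bar x\|+\frac{r^2}{2\lambda'},
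$$

which implies (17).

Put $E_n=\Phi_\mu(x^n)-\Phi_\mu(\bar x)\ge\delta_n$. If $x^n\in\mathcal U$, then (17) and Proposition 1(ii) give

$$
E_{n+1}\le\Bigl(1-\frac{c}{2\gamma M}\Bigr)E_n,\qquad\|x^{n+1}-\bar x\|\le(1+\sqrt M)\sqrt{2\gamma E_n/c}.
$$

Since $\Phi_\mu$ is continuous, a run that comes close enough to $\bar x$ stays in $\mathcal U$ and converges linearly. ∎

## B Proofs of the results in §4

### B.1 Proof of Theorem 4

**The instance.** Put $N=\lfloor km/8\rfloor$, $d=N+k+1$ and $\eta=2m\epsilon/\gamma^2$. The hypotheses give

$$
N\ge km/16,\qquad d\le km/2,\qquad \eta\le\gamma/20,\qquad 3\eta\le\sqrt\epsilon .
$$

Define a profile by $\phi_1=2\tau-\eta$, by $\phi_i=\min\{i-1,m,k+1-i\}$ for $2\le i\le k$, and by $\phi_i=0$ otherwise.

Let $W_j=\{j+1,\dots,j+k\}$. For $0\le j\le N$, let $a^j_i=\phi_{i-j}$. Let $g^j$ equal $0$ on $W_j$, $-2$ at coordinate $j+k+1$, and $-1$ elsewhere. Set

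$$
b^j=g^j-\beta a^j,\qquad \ell_j(x)=\langle b^j,x\rangle-j,\qquad P=\max_{0\le j\le N}\ell_j .
$$

Let $f$ be the Moreau envelope of $P$ with parameter $2\gamma$. It is convex and $L$-smooth, and $\|\nabla f\|_\infty\le2$. For $x=\operatorname{prox}_{\gamma f}(z)$,

$$
\nabla f(x)\in\partial P(v),\qquad\text{where } v=z-3\gamma\nabla f(x). \tag{18}
$$

The function $F$ is $\beta$-strongly convex and $c=1/3$. The bounds on $K$ follow from (3) for $\mu\le1$.

The proof has three steps. We first identify $\nabla f$ between $a^j$ and $a^{j+1}$, then follow the iteration for $\mu=0$, and finally pass to small $\mu>0$.

**First step.** *Let $0\le j<N$. Let $v^\circ$ be supported on $W_{j+1}$, with each entry there lying between $a^j_i$ and $a^{j+1}_i$. Put $\zeta=v^\circ_{j+k+1}\in[0,1]$. If $\|z-v^\circ\|_\infty\le6\gamma$, then $\nabla f(x)$ lies on the segment $[b^j,b^{j+1}]$. It equals $b^j$ if $\zeta\le1/4$, and it equals $b^{j+1}$ if $\zeta\ge3/4$.*

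Shift all indices so that $j=0$. Put $H(l)=\min\{l,k\}\min\{l,m\}$ and $\ell_i^\circ=\langle g^i,v^\circ\rangle-i$.

Let $i'\in\{0,1\}$ and $l=|i-i'|\ge1$. The profile is $1$-Lipschitz, unimodal and bounded by $m$. Hence

$$
\|a^i-a^{i'}\|_\infty\le\min\{l,m\},\qquad\|a^i-a^{i'}\|_1\le2m\min\{l,k\},\qquad\|g^i-g^{i'}\|_1\le4H(l).
$$

Also $\|a^i\|=\|a^{i'}\|$, $\|v-v^\circ\|_\infty\le12\gamma$ and $\|v-a^{i'}\|_\infty\le2$. Therefore

$$
|\langle a^i-a^{i'},v\rangle|\le\tfrac12\|a^i-a^{i'}\|^2+2\|a^i-a^{i'}\|_1\le5mH(l),
$$

and so

$$
\bigl|\ell_i(v)-\ell_{i'}(v)-(\ell_i^\circ-\ell_{i'}^\circ)\bigr|\le53\gamma H(l)\le H(l)/100. \tag{19}
$$

We now compare the numbers $\ell_i^\circ$. For all $i$ we have $v_i^\circ\ge(\min\{i-2,m,k+1-i\})_+$. Put

$$
M(l)=\sum_{i=1}^l(\min\{i,m,k-1-i\})_+,\qquad l_0=\lfloor(k-1)/2\rfloor\ge m .
$$

Then $M(l)\ge(l+1)\min\{l,m\}/2$ for $l\le l_0$, and $M(l)\ge km/4$ for $l\ge l_0$. Direct computation gives $\ell_1^\circ-\ell_0^\circ=2\zeta-1$ and, for $l\ge1$,

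$$
\ell_1^\circ-\ell^\circ_{1+l}=l+\sum_{i=2}^{l+1}v_i^\circ\ge M(l)\ge H(l)/4,
$$

$$
\frac{\ell_0^\circ+\ell_1^\circ}2-\ell^\circ_{-l}=\sum_{i=1}^lv^\circ_{k+1-i}+v^\circ_{k+1-l}-l-\frac12 .
$$

For $l\le l_0$, the last expression is at least $(l+3)\min\{l,m\}/2-l-\frac12\ge H(l)/4$, because $m\ge4$. For $l_0<l\le N-1$, it is at least $km/4-N\ge H(l)/8$.

By (19), only $\ell_0$ and $\ell_1$ can be maximal at $v$. Moreover, $\ell_1(v)-\ell_0(v)$ is within $1/100$ of $2\zeta-1$. The claim follows from (18).

**Second step.** Let $\mu=0$. Put $q=1/(1+\beta\gamma)$, $\lambda=1-\beta\gamma$ and $\xi=z/\lambda$. Then $w=q(z-2\gamma\nabla f(x))$. If the projection keeps the coordinates in $S$, we say that $S$ is *selected*. In that case (1) becomes

$$
\xi_i^+=q\xi_i+(1-q)\Bigl(-\frac{\nabla_if(x)}\beta\Bigr)\quad(i\in S),\qquad z_i^+=\gamma\nabla_if(x)\quad(i\notin S). \tag{20}
$$

If $\nabla f(x)=b^j$ and $z=\gamma b^j$ outside $W_j$, then

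$$
w=a^j+q\lambda(\xi-a^j)\ \text{ on }W_j,\qquad w=-\tau g^j\ \text{ outside }W_j. \tag{21}
$$

Say that *stage $j$ begins* at an iterate if three conditions hold: $z=\gamma b^j$ outside $W_j$, $|\xi_i-a_i^j|\le3\gamma$ on $W_j$, and $W_{j+1}$ is selected.

Take $z^0=a^0+\gamma b^0$, so that $\xi^0=a^0$ on $W_0$. The first step gives $\nabla f(x^0)=b^0$, and thus $x^0=a^0$. By (21) and $\phi_1<2\tau$, stage $0$ begins at $z^0$.

We claim that if stage $j<N$ begins, then stage $j+1$ begins $T$ steps later, where $q^T\le3\eta$, and each of these $T$ steps has gap greater than $\epsilon$. Shift indices so that $j=0$, and count time $t$ from the beginning of the stage.

*Invariants.* Suppose that $W_1$ has been selected at times $0,\dots,t-1$. Then the following hold at time $t$.

- For $2\le i\le k$, $\xi_i^t$ is within $3\gamma$ of the interval between $a_i^0$ and $a_i^1$.
- The entry $\xi_{k+1}^t$ lies in $[-3\gamma,1]$ and has not decreased.
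- Outside $W_1$, $|z_i^t|\le5\gamma$ if $t=0$, and $|z_i^t|\le2\gamma$ if $t\ge1$.

We prove these by induction. They hold at $t=0$. Whenever they hold, the first step applies, with $v^\circ$ obtained by clipping $\xi^t$ to the intervals on $W_1$. So $-\nabla_if/\beta$ lies between $a_i^0$ and $a_i^1$ for $2\le i\le k$. For $i=k+1$ it lies in $[1,2/\beta]$, and it equals $1$ once $\xi_{k+1}\ge3/4$. One step raises $\xi_{k+1}$ by at most $3\gamma$. Hence (20) preserves all three properties.

The same recursion gives

$$
1-\xi^t_{k+1}\le2q^t,\qquad\xi_2^t-\phi_1\ge q^t/2. \tag{22}
$$

*Early times.* Suppose that $t\ge1$ and $\xi_{k+1}^{t-1}<3/4$. Then $q^t>1/9$ by (22). So $w_i^t>1/20$ for $2\le i\le k$, while $|w_i^t|\le6\gamma$ outside $W_1$.

If $\xi^t_{k+1}>1/4$, then also $w^t_{k+1}>1/20$. Otherwise the gradient equals $b^0$ at times $t-1$ and $t$. In that case $|w_i^t|=\tau|b_i^0|\le\tau$ outside $W_1$, and $w^t_{k+1}=q(z^t_{k+1}+4\gamma)\ge2\tau$. In both cases $W_1$ is selected again.

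Consequently, there is a first time $t_1$ with $\xi_{k+1}^{t_1}\ge3/4$. It satisfies $q^{t_1}>1/9$, and $W_1$ is selected at all times up to and including $t_1$.

*Late times.* From time $t_1$ on, the gradient is $b^1$, and (21) holds with $j=1$ for $t>t_1$. The entries $w_3,\dots,w_{k+1}$ exceed $1/2$. We have $w_{k+2}=2\tau$, and the other entries outside $W_1$ equal $\tau$. The remaining entry is

$$
w_2^t=2\tau-\eta+q\lambda(\xi_2^t-\phi_1).
$$

As long as $W_1$ is selected, this entry decreases geometrically to $2\tau-\eta$. So the selection changes at some first time $T>t_1$, and it changes to $W_2$.

At that time $w_2^T\le2\tau$, so (22) gives $q^T\le3\eta$. On $W_1$,

$$
|\xi_i^T-a_i^1|\le2q^{T-t_1}\le54\eta\le3\gamma .
$$

Thus the next stage begins at time $T$.

*Size of the gaps.* The gap at time $t$ is $\|z^{t+1}-z^t\|$. For $t<t_1$, coordinate $k+1$ moves by at least $\lambda(1-q)/4$. For $t_1\le t<T$, coordinate $2$ moves by $\lambda(1-q)(\xi_2^t-\phi_1)$. Here $\xi_2^t-\phi_1\ge\eta$, by (22) at $t=t_1$ and by $w_2^t\ge2\tau$ afterwards. Since $\lambda(1-q)>\beta\gamma/2$, every gap exceeds $\beta\gamma\eta/2=\epsilon$. This proves the claim.

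Each of the $N$ stages therefore lasts at least

$$
\frac{\log(1/(3\eta))}{\beta\gamma}\ge\frac m{2\gamma^2}\log\frac1\epsilon
$$

steps. This gives the stated bound for $\mu=0$, however ties are broken.

**Third step.** Suppose that the bound failed along a sequence $\mu\downarrow0$. The finitely many iterates involved are bounded uniformly in $\mu$, and the graph of $\Pi_{\mathcal X}$ is closed. A subsequence of these finite runs would converge to a run with $\mu=0$ that has a gap of at most $\epsilon$ in the stated range. This contradicts the second step.

Finally, (9) gives $\Phi_\mu(x^0)\le F(a^0)$, and $\nabla F(a^0)=g^0$. Strong convexity yields

$$
\Delta\le F(a^0)-\min_{\mathbf E}F\le\frac{\|g^0\|^2}{2\beta}\le\frac{2d}{\beta}\le\frac{km^2}{\gamma}.\qquad∎
$$

### B.2 Proof of Proposition 4

For $p'\in\mathcal X$ and $x'=p'+\mu u'$,

$$
\frac12\|x'-I\|^2+\frac\mu2\|u'\|^2\ge\frac{\|I-p'\|^2}{2(1+\mu)}\ge\frac1{2(1+\mu)} .
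$$

Equality holds exactly when $p'=\xi\xi^\top$ for a unit vector $\xi=(\cos t,\sin t)$ and $x'=(p'+\mu I)/(1+\mu)$. Along this curve,

$$
F_\mu(x')=\frac1{2(1+\mu)}+\frac{a\sin^4t}{2(1+\mu)^2}.
$$

So $x_\mu$ is the unique global minimum.

At $x_\mu$ we have $\nabla F=-\operatorname{diag}(0,1/(1+\mu))$ and $w=\operatorname{diag}(1,\nu/(1+\mu))$. Since $\tau<1$, the projection is $\bar p=\operatorname{diag}(1,0)$, and $y=x_\mu$. Thus $x_\mu$ is a fixed point, and both sides of (8) equal $1$.

The iterates remain symmetric. Their off-diagonal entries satisfy

$$
z_{12}=(1+\gamma(1-\beta))\,x_{12},\qquad w_{12}=(1-\tau)\,x_{12}.
$$

Suppose that $x_{12}\ne0$. Then $w$ has distinct eigenvalues $\lambda_1,\lambda_2$ with $|\lambda_1|\ge|\lambda_2|$. The projection is $p=\hat\lambda_1\xi\xi^\top$, where $\xi$ is a unit eigenvector for $\lambda_1$, and $\hat\lambda_1$ is $\lambda_1$ clipped to $[-2,2]$.

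Since $w=\lambda_2I+(\lambda_1-\lambda_2)\xi\xi^\top$, we get $p_{12}=\chi w_{12}$ with $\chi=\hat\lambda_1/(\lambda_1-\lambda_2)>0$. Therefore

$$
\frac{x^+_{12}}{x_{12}}=\frac{\gamma(1-\beta)+(1-\tau)\bigl(\theta+(1-\theta)\chi\bigr)}{1+\gamma(1-\beta)}>0 .
$$

It follows that $x^n_{12}\ne0$ for all $n$.

If $x^n\to x_\mu$, then $\chi_n\to(1+\mu)/(1-\tau)$. Because $(1-\tau)\theta+(1-\theta)(1+\mu)=1$, the ratio above tends to $1$. Hence $|x_{12}^n|^{1/n}\to1$. Since $\|x^n-x_\mu\|\ge|x^n_{12}|$, the convergence is not linear. ∎
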